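# Near-linear formulations with full single-product strength for the Capacitated Rank Pricing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Capacitated Rank Pricing Problem (CRPP) with envy, a company prices products in limited supply for unit-demand customers who choose according to a ranking. Its known formulations force a choice between size and strength, since the stronger, three-index one may need quadratically many variables per product. We show that this choice can be avoided. Let $N$ be the total length of the customers' lists and $|K|$ the number of customers. We construct a mixed-integer formulation with $O(N\log|K|)$ variables, constraints and nonzero coefficients whose linear relaxation is the *single-product closure*, obtained by replacing the constraints of each product with their integer hull. Its bound is never worse, and sometimes better, than that of the three-index formulation with all the valid inequalities of Domínguez, Labbé and Marín. We also describe this closure with $O(N)$ variables and explicit inequalities that can be separated in $O(N\log|K|)$ operations. Finally, we prove worst-case lower bounds for linear formulations whose relaxation projects into the strengthened three-index relaxation. They need $\Omega(N\log|K|)$ inequalities, and $\Omega(N^2)$ if the projection retains the payment of each customer.

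*Keywords:* Rank Pricing Problem, Integer Programming, Extended Formulation, Convex Hull, Separation, Sorting Network

## 1 Introduction

A company that sells a line of substitute products cannot price them one at a time, because each price diverts demand to the other products. When supply is limited, stockouts divert demand as well. Exact methods for these problems rely on mixed-integer programming, and their reach depends on having linear relaxations that are both tight and small.

The Rank Pricing Problem (RPP) of Rusmevichientong et al. [15] describes each customer by a budget and a ranked list of products. Its approximability was studied by Aggarwal et al. [1] and by Briest and Krysta [5]. Calvete et al. [6] gave integer linear formulations, and Domínguez et al. [7] extended the approach to rankings with ties.

Domínguez, Labbé and Marín [8] added capacities and product-dependent reservation prices, obtaining the Capacitated Rank Pricing Problem (CRPP). For the version with envy, in which a customer may miss a product because it has sold out, they proposed two formulations. The three-index formulation (3ICM) records who buys each product and at which price. The two-index formulation (2ICM) is much smaller but weaker. They strengthened both, and transferred part of the strength of the first to the second by projection. In their experiments the strengthened three-index model gave the best root bounds, yet it solved fewer of the largest instances than the best two-index methods. This leaves two questions: how far can inequalities of this kind improve the bound, and how large must a formulation be to attain it?

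In this paper, we answer both. Every inequality in [8] is derived from the conditions of a single product, so the limit of that approach is the relaxation containing all such inequalities. We call it the single-product closure. Writing $N$ for the number of acceptable customer-product pairs and $K$ for the set of customers, our results are the following.

- The closure has an explicit description in $O(N)$ variables, with exact separation in $O(N\log|K|)$ operations (Theorem 3.4 and Proposition 3.6).
- It has a compact formulation of size $O(N\log|K|)$, for arbitrary rankings, capacities and reservation prices (Theorem 4.3). This is our main result. By comparison, a product with $n$ customers and distinct reservation prices contributes $n(n+1)/2$ purchase variables to (3ICM).
- In the worst case, this size is optimal up to a constant factor among linear formulations at least as strong as the strengthened (3ICM) (Proposition 5.1). If strength is also required in the individual payment variables of (2ICM), quadratic size is unavoidable (Proposition 5.2).

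The compact formulation has two ingredients. First, we express the capacity constraints through a sorted vector, which lets us use the sorting-network formulation of the permutahedron due to Goemans [10]. Kaibel and Pashkovich [13] generalized that formulation, and Hojny and Roy [11] used sorting networks to encode exponential families of knapsack inequalities. Second, we linearize the product of price and sales without a variable for each pair of values. For this we subdivide the grid of pairs recursively and let distant blocks on a diagonal share their variables, in the spirit of Karatsuba multiplication [14]. The main step is to prove that this sharing does not weaken the bound. We know of no earlier formulation of subquadratic size with three-index strength, even for unlimited supply.

Our results concern formulations. The CRPP remains NP-hard [15], inequalities that combine the conditions of several products lie outside the closure, and we report no computational experiments.

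Section 2 fixes the notation and defines the closure. Section 3 gives its two-index description and the separation procedure. The compact formulation is built in Section 4, the lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Notation and problem description

We follow the notation of [8]. Let $K$ be the set of customers, with $|K|\ge2$, and $I$ the set of products. Product $i$ has $c_i\ge1$ copies. Customer $k$ strictly ranks a nonempty set $I^k\subseteq I$, and $i'\prec_k i$ means that he prefers $i'$ to $i$. We put $K_i=\{k:i\in I^k\}$, assumed nonempty, and $N=\sum_i|K_i|$.

The distinct reservation prices for product $i$ are $0<b_i^1<\dots<b_i^{|M_i|}$, indexed by $M_i=\{1,\dots,|M_i|\}$, and that of customer $k$ is $b_i^{\sigma_i(k)}$. Only these prices need to be considered [8, Section 2]. The customers who can afford $b_i^m$ form the set $K_i^m=\{k\in K_i:\sigma_i(k)\ge m\}$. We write $e_m$ for a unit vector, $\mathbf 1_S$ for the incidence vector of $S$, and $a^+=\max\{a,0\}$.

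Binary variable $v_i^m$ indicates that product $i$ has price $b_i^m$, $u_i^m$ that it sells out at this price, and $x_i^k$ that customer $k$ buys it. Customers are unit-demand:

$$x\ge0,\qquad \sum_{i\in I^k}x_i^k\le1\quad\forall k\in K.\tag{1}$$

**Definition 2.1.** Let $x$ be a binary vector satisfying (1), and let $S=\{k:x_i^k=1\}$. The triple $(v_i,u_i,x)$ is *consistent for $i$* if product $i$ is in one of the following states.

- *Withdrawn:* $v_i=u_i=0$ and $S=\emptyset$.
- *In stock at price $b_i^m$:* $v_i=e_m$, $u_i=0$, $S\subseteq K_i^m$, $|S|\le c_i-1$, and every $k\in K_i^m\setminus S$ buys a product $i'\prec_k i$.
- *Sold out at price $b_i^m$:* $v_i=u_i=e_m$, $S\subseteq K_i^m$ and $|S|=c_i$.

The revenue of $i$ is zero in the first state and $b_i^m|S|$ in the others.

The CRPP with envy asks for a solution that is consistent for every product and has maximum total revenue.

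Formulation (3ICM) uses the variables $y_i^{km}=v_i^mx_i^k$, $k\in K_i^m$, so that $x_i^k=\sum_my_i^{km}$. We denote by (3ICM\*) this formulation with all the valid inequalities of [8, Section 3]. Its linear relaxation implies

$$0\le y_i^{km}\le v_i^m,\qquad\sum_{k\in K_i^m}y_i^{km}\le c_iv_i^m.\tag{2}$$

Formulation (2ICM) uses instead $x_i^k$ and the individual payments $z_i^k=\sum_mb_i^my_i^{km}$. It is strengthened in [8] with, among others, the following consequences of (2):

$$z_i^k\le b_i^rx_i^k+\sum_{m=r+1}^{\sigma_i(k)}(b_i^m-b_i^r)v_i^m,\qquad 1\le r\le\sigma_i(k).\tag{3}$$

### 2.1 The single-product closure

Let $P_i$ be the convex hull of the points $(v_i,u_i,y_i,x)$ with $(v_i,u_i,x)$ consistent for $i$ and $y_i^{km}=v_i^mx_i^k$. A *single-product inequality* is a linear inequality valid for some $P_i$. The constraints and valid inequalities of [8] are of this type, after substituting for $x$ and $z_i^k$ as above, because their derivations use only (1) and the conditions of one product.

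The variables $y_i$ affect the rest of the problem only through $x$ and the revenue of $i$. We therefore replace them with one variable $z_i$.

**Definition 2.2.** Let $Q_i$ be the set of points $(v_i,u_i,x,z_i)$ such that $z_i\le\sum_{k,m}b_i^my_i^{km}$ for some $y_i$ with $(v_i,u_i,y_i,x)\in P_i$. The *single-product closure* is
$$Q=\{(v,u,x,z):(v_i,u_i,x,z_i)\in Q_i\ \ \forall i\in I\}.$$

Equivalently, $Q_i$ is the convex hull of the consistent triples, each paired with any $z_i$ not exceeding its revenue. We call these points the *generators* of $Q_i$.

Maximizing $\sum_iz_i$ over $Q$ gives the bound of all single-product inequalities together, that is, the bound of the Dantzig–Wolfe decomposition by products. It is thus at least as tight as every linear relaxation in [8]. It can be strictly tighter.

| | Product 1, $c_1=3$ | Product 2, $c_2=4$ |
|---|---|---|
| Customers 1, 2, 3 | rank 1, reservation price 2 | rank 2, reservation price 3 |
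| Customer 4 | rank 1, reservation price 2 | not acceptable |

Figure 1: An instance in which the closure improves on (3ICM\*)

**Example 2.3.** In the instance of Figure 1 each product has one candidate price, so we omit the index $m$. The relaxation of (3ICM\*) reduces to (1) and, for each product,

$$x_i^k\le v_i,\qquad 0\le u_i\le v_i\le1,\qquad\sum_kx_i^k\le u_i+(c_i-1)v_i,$$
$$v_i\le u_i+\sum_{i'\preceq_ki}x_{i'}^k,\qquad(c_i-|S|)u_i\le\sum_{k\in K_i\setminus S}x_i^k\quad\forall S\subseteq K_i.$$

These hold for $v_1=v_2=1$, $u_1=1/2$, $u_2=0$, $x_1^4=1$ and all other purchase variables equal to $1/2$. The revenue of this point is $9.5$.

However, product 1 cannot be in stock, since all four customers would then have to buy it. Hence every point of $Q$ satisfies $\sum_kx_1^k=3v_1$ and $x_1^4\le v_1$. By (1), $\sum_kx_2^k\le3-2v_1$, so its revenue is at most $6v_1+3(3-2v_1)=9$. This value is attained by withdrawing product 1.

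## 3 Two-index description of the closure

In Subsections 3.1 and 3.2 we fix a product $i$ and omit its index from $b$, $\sigma$ and $K_i^m$. We number its customers $1,\dots,n$ so that $\sigma(1)\le\dots\le\sigma(n)$, and write $p=|M_i|\le n$. We also put $b^0=0$ and $\Delta^m=b^m-b^{m-1}>0$.

### 3.1 Splitting the purchase variables

**Definition 3.1.** Let $c\ge0$ be an integer, $w\in\mathbb R_+^p$ and $\xi\in\mathbb R_+^n$. A *$c$-plan* for $(w,\xi)$ is a vector $(y^{km})_{m\in M_i,\,k\in K^m}$ such that
$$0\le y^{km}\le w^m,\qquad\sum_ky^{km}\le cw^m\quad\forall m,\qquad\sum_my^{km}=\xi^k\quad\forall k.$$
Its revenue is $\sum_{k,m}b^my^{km}$.

We split $x_i^k$ into a part $\bar x_i^k$ for the in-stock states and a part $\hat x_i^k$ for the sold-out states. Variable $w_i^m$ indicates that $i$ is in stock at price $b^m$. Consider the constraints

$$v_i=w_i+u_i,\quad x_i=\bar x_i+\hat x_i,\quad w_i,u_i,\bar x_i,\hat x_i\ge0,\quad\sum_mv_i^m\le1,\tag{4a}$$
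$$\sum_{k\in K_i}\hat x_i^k=c_i\sum_mu_i^m,\tag{4b}$$
$$\sum_{m\le\sigma(k)}w_i^m\le\bar x_i^k+\sum_{i'\prec_ki}x_{i'}^k\qquad\forall k\in K_i.\tag{4c}$$

The next result is a disjunctive description in the sense of Balas [3]. The variables of the other products need not be disaggregated.

**Proposition 3.2.** *A point $(v_i,u_i,x,z_i)$ belongs to $Q_i$ if and only if it satisfies (1) and there are $w_i,\bar x_i,\hat x_i$ satisfying (4) such that*

*(a) $(u_i,\hat x_i)$ has a $c_i$-plan, and*

*(b) $(w_i,\bar x_i)$ has a $(c_i-1)$-plan of revenue at least $z_i-c_i\sum_mb^mu_i^m$.*

*Proof.* The conditions define a convex set that contains every generator of $Q_i$, so they are necessary.

For sufficiency, let $\hat y$ and $\bar y$ be the plans in (a) and (b). We construct a random consistent triple with mean $(v_i,u_i,x)$. The product is in stock at price $b^m$ with probability $w_i^m$, sold out at that price with probability $u_i^m$, and withdrawn otherwise.

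In an in-stock state of positive probability, the vector $(\bar y^{km}/w_i^m)_{k\in K^m}$ has entries in $[0,1]$ and sum at most $c_i-1$. It is therefore the mean of $\mathbf 1_S$ for a random set $S\subseteq K^m$ with $|S|\le c_i-1$. By (4b), all the inequalities $\sum_k\hat y^{km}\le c_iu_i^m$ are tight. Hence, in a sold-out state, $(\hat y^{km}/u_i^m)_{k\in K^m}$ is the mean of $\mathbf 1_S$ for a random $S\subseteq K^m$ with $|S|=c_i$. Let $S$ be the set of buyers, with $S=\emptyset$ if the product is withdrawn. Then $\Pr(k\in S)=x_i^k$, and the expected revenue is at least $z_i$.

It remains to assign the other products. Let $E_k$ be the event that $i$ is in stock at a price that $k$ can afford and $k\notin S$. By (4c),
$$\Pr(E_k)=\sum_{m\le\sigma(k)}w_i^m-\bar x_i^k\le\sum_{i'\prec_ki}x_{i'}^k.$$
By (1), $\Pr(k\notin S)\ge\sum_{i'\ne i}x_{i'}^k$. Using additional randomness, we can thus choose disjoint subevents of $\{k\notin S\}$, one of probability $x_{i'}^k$ for each $i'\in I^k\setminus\{i\}$, such that those with $i'\prec_ki$ cover $E_k$. Customer $k$ buys $i'$ on the corresponding event. Customers outside $K_i$ are treated in the same way, with $E_k=\emptyset$. The resulting triple is consistent for $i$ and has the required mean. $\square$

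### 3.2 Projecting out the three-index variables

Given $(w,\xi)\ge0$, define
$$t_m=w^1+\dots+w^m\quad(t_0=0),\qquad d_k=t_{\sigma(k)},\qquad\ell_k=d_k-\xi^k,$$
$$g(\tau)=\sum_{k=1}^n\min\{\xi^k,(d_k-\tau)^+\}=\sum_{k=1}^n(d_k-\tau)^+-\sum_{k=1}^n(\ell_k-\tau)^+.\tag{5}$$

For $m\in M_i$, $m-1\le r\le p$ and $S\subseteq K_i$, consider the linear form
$$\Lambda_c^{m,r,S}(w,\xi)=c\sum_{j=m}^rw^j+\sum_{j>r}|S\cap K^j|\,w^j+\sum_{k\in K_i\setminus S}\xi^k.$$
Its middle term equals $\sum_{k\in S}(d_k-t_r)^+$. Minimizing over $S$, we obtain
$$\rho_m:=\min_{r,S}\Lambda_c^{m,r,S}(w,\xi)=\min_{m-1\le r\le p}\big\{c(t_r-t_{m-1})+g(t_r)\big\}.\tag{6}$$

A $c$-plan can be read as a preemptive schedule on $c$ machines, with processing times $\xi^k$ and deadlines $d_k$. In that language, the first assertion below is classical (Horn [12], Sahni [16]). The second is an instance of the greedy algorithm of Edmonds [9].

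**Proposition 3.3.** *The pair $(w,\xi)$ has a $c$-plan if and only if $\rho_1\ge\sum_k\xi^k$. In that case, the maximum revenue of a $c$-plan is $\sum_m\Delta^m\rho_m$.*

*Proof.* Build a network with an arc of capacity $cw^j$ from the source to each price $j$, an arc of capacity $w^j$ from $j$ to each $k\in K^j$, and an arc of capacity $\xi^k$ from $k$ to the sink. Plans are the flows that saturate all arcs entering the sink.

Delete the prices $j<m$. The smallest capacity of a cut whose customers on the sink side form the set $S$ is
$$\sum_{k\notin S}\xi^k+\sum_{j\ge m}w^j\min\{c,|S\cap K^j|\}.$$
Since $|S\cap K^j|$ is nonincreasing in $j$, this equals $\min_r\Lambda_c^{m,r,S}(w,\xi)$. Thus $\rho_m$ is the maximum flow that can pass through the prices $j\ge m$. Taking $m=1$ proves the first assertion.

The revenue of a plan is $\sum_m\Delta^m\sum_{j\ge m}\sum_ky^{kj}$, which is at most $\sum_m\Delta^m\rho_m$. To attain this value, insert the prices in the order $p,p-1,\dots,1$, and after each insertion augment to a maximum flow along shortest paths. No augmentation decreases the flow on an arc leaving the source. Hence the final flow sends $\rho_m$ through the prices $j\ge m$, for every $m$. $\square$

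We obtain the following split model, in which the forms $\Lambda$ and the increments $\Delta$ are those of product $i$:

$$\text{(SCM)}\qquad\max\ \sum_{i\in I}z_i\qquad\text{s.t. (1) and, for all } i\in I,\ \text{(4) and}$$
$$\sum_k\hat x_i^k\le\Lambda_{c_i}^{1,r,S}(u_i,\hat x_i)\qquad\forall r,S,\tag{7a}$$
$$\sum_k\bar x_i^k\le\Lambda_{c_i-1}^{1,r,S}(w_i,\bar x_i)\qquad\forall r,S,\tag{7b}$$
$$z_i\le c_i\sum_mb_i^mu_i^m+\sum_m\Delta^m\Lambda_{c_i-1}^{m,r_m,S_m}(w_i,\bar x_i)\qquad\forall(r_m,S_m)_{m\in M_i},\tag{7c}$$
$$v_i,u_i\in\{0,1\}^{M_i}.\tag{7d}$$

Constraints (7a) and (7b) say that the purchases can be distributed among the prices within the capacity. Constraints (7c) bound the revenue by that of the best such distribution.

**Theorem 3.4.** *Formulation (SCM) has $O(N)$ variables, and the projection of its linear relaxation on $(v,u,x,z)$ is $Q$.*

*Proof.* By (6) and Proposition 3.3, constraints (7a)–(7c) are equivalent to conditions (a) and (b) of Proposition 3.2. $\square$

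The purchase variables are continuous in (SCM). The next result justifies this.

**Proposition 3.5.** *Let $(v,u)$ be binary. If $Q$ contains a point with these coordinates, then the maximum of $\sum_iz_i$ over such points is attained by a feasible solution of the CRPP.*

*Proof.* A binary $(v_i,u_i)$ can only be a convex combination of copies of itself. Hence all the generators in a representation of $(v_i,u_i,x,z_i)$ have the same state. It follows that $x$ satisfies (1) and these constraints:

- $x_i^k=0$ if $i$ is withdrawn or $k$ cannot afford it;
- $\sum_kx_i^k=c_i$ if $i$ is sold out;
- $\sum_kx_i^k\le c_i-1$, and $\sum_{i'\preceq_ki}x_{i'}^k=1$ for all $k\in K_i^m$, if $i$ is in stock at price $b_i^m$.

Moreover, $z_i$ is at most the price of $i$ times $\sum_kx_i^k$, and at most zero if $i$ is withdrawn.

Given (1), the equation $\sum_{i'\preceq_ki}x_{i'}^k=1$ says that (1) is tight for $k$ and that the variables of the products ranked below $i$ vanish. The constraints thus define a face of a bipartite $b$-matching polytope, which is integral. Its integer points are consistent for every product, and the revenue is linear on it. $\square$

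In particular, once the sold-out indicators are fixed together with the prices, the allocation is a transportation problem. Benders decomposition with master variables $(v,u)$ is therefore available, although it was set aside in [8, Section 1].

### 3.3 Separation procedure

**Proposition 3.6.** *Given a point satisfying (1) and (4), one can find a violated inequality among (7a)–(7c), or conclude that none exists, with $O(N\log|K|)$ arithmetic operations and comparisons.*

*Proof.* For each product, we apply the following steps to $(w,\xi,c)=(u_i,\hat x_i,c_i)$ and to $(w_i,\bar x_i,c_i-1)$.

*Step 1.* Sort the numbers $\ell_k$. By (5), one sweep then gives all the values $g(t_r)$. It also gives, for each $k$, the least index $\nu(k)$ with $\ell_k<t_{\nu(k)}$, where $\nu(k)=p+1$ if there is none.

*Step 2.* Compute the suffix minima of $ct_r+g(t_r)$. They give $\rho_m$ and a minimizer $r_m$ in (6) for every $m$. A corresponding minimizing set is $S_m=\{k:\nu(k)\le r_m\}$.

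*Step 3.* Test the inequalities associated with these minimizers.

It remains to write down the coefficients of (7c) without listing the sets $S_m$. With $\pi_r=\sum_{m:r_m=r}\Delta^m$, the last sum in (7c) is the linear form
$$c\sum_m\Delta^m(t_{r_m}-t_{m-1})+\sum_k\Big(\xi^k\sum_{r<\nu(k)}\pi_r+\sum_{\nu(k)\le r<\sigma(k)}\pi_r\,(t_{\sigma(k)}-t_r)\Big).$$
Prefix sums of $\pi$ give the contribution of each customer to the coefficients of $\xi^k$ and $t_{\sigma(k)}$. The terms $-\pi_rt_r$ are collected by counting, in one sweep, the intervals $[\nu(k),\sigma(k))$ that contain $r$. Suffix sums convert coefficients of $t$ into coefficients of $w$. The work per product is $O(n)$ plus two sorts. $\square$

## 4 Compact mixed-integer formulation for the CRPP

We now replace the exponential families (7a)–(7c) with a system of near-linear size. The *size* of a system is its total number of variables, constraints and nonzero coefficients. We keep the single-product notation of Section 3.

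### 4.1 Capacity constraints through sorting

Fix a sorting network on $n$ wires. There is one with $O(n\log n)$ comparators, constructible in polynomial time (Ajtai et al. [2]). Following Goemans [10], we introduce a variable for each wire segment. For a comparator with inputs $\beta_1,\beta_2$, lower output $\beta_1'$ and upper output $\beta_2'$, we impose
$$\beta_1'+\beta_2'=\beta_1+\beta_2,\qquad\beta_1'\le\beta_1,\qquad\beta_1'\le\beta_2.$$

We write $\ell\rightsquigarrow s$ if this system has a solution with input $\ell$ and output $s$. This holds when $s$ is the nondecreasing rearrangement of $\ell$. In any solution, each comparator preserves the sum of its two values and can only move them apart. By convexity,
$$\ell\rightsquigarrow s\quad\Longrightarrow\quad\sum_ks_k=\sum_k\ell_k\ \text{ and }\ \sum_k(s_k-\tau)^+\ge\sum_k(\ell_k-\tau)^+\quad\forall\tau.\tag{8}$$

Let $\mathcal S(c)$ be the set of triples $(w,\xi,s)$ with $w,\xi\ge0$ and
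$$d-\xi\rightsquigarrow s,\qquad0\le s_1\le\dots\le s_n\le t_p,\qquad s_k\ge d_{k-c}\quad(c<k\le n).\tag{9}$$
These constraints are linear, because $t$ and $d$ are linear in $w$.

**Proposition 4.1.** *(a) If $S\subseteq K^m$, $|S|\le c$ and $s$ is the nondecreasing rearrangement of $\mathbf 1_{K^m\setminus S}$, then $(e_m,\mathbf 1_S,s)\in\mathcal S(c)$.*

*(b) If $(w,\xi,s)\in\mathcal S(c)$, then $(w,\xi)$ has a $c$-plan of revenue at least*
$$\sum_mb^m|K^m|w^m-\sum_m\Delta^m\sum_k(s_k-t_{m-1})^+.\tag{10}$$

*Proof.* (a) Here $d=\mathbf 1_{K^m}$, and $K^m$ consists of the last $|K^m|$ customers. Only the last family in (9) needs checking. If $d_{k-c}=1$, then $k>n-|K^m|+c\ge n-|K^m\setminus S|$, so $s_k=1$.

(b) Put $\tilde g(\tau)=\sum_k(d_k-\tau)^+-\sum_k(s_k-\tau)^+$. By (5) and (8), $g\ge\tilde g$. The right derivative of $c\tau+\tilde g(\tau)$ is
$$c-|\{k:d_k>\tau\}|+|\{k:s_k>\tau\}|.$$
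It is nonnegative, because $d_k>\tau$ and $k\le n-c$ imply $s_{k+c}>\tau$. Hence (6) gives $\rho_m\ge\tilde g(t_{m-1})$ for every $m$.

In particular, $\rho_1\ge\tilde g(0)=\sum_kd_k-\sum_ks_k=\sum_k\xi^k$. By Proposition 3.3, there is a plan of revenue at least $\sum_m\Delta^m\tilde g(t_{m-1})$. This equals (10), since $\sum_k(d_k-t_{m-1})^+=\sum_{j\ge m}|K^j|w^j$. $\square$

### 4.2 Linearizing the revenue on a folded grid

Expression (10) still contains $np$ positive parts. At an integer point, the double sum equals $b^ma$, where $b^m$ is the price and $a$ is the number of customers who can afford the product but do not buy it. A direct linearization would use a variable for each pair $(a,m)$. We show that far fewer suffice.

For $0\le a,j<\alpha$, let $\chi_\alpha(a,j)=(e_a,e_j,a\,e_j)\in\mathbb R^{3\alpha}$. We write vectors of this space as $(\mu,w,q)$, with each part indexed by $0,\dots,\alpha-1$.

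**Proposition 4.2.** *Let $D\ge2$ be a power of two. There is a cone $\mathcal F_D\subseteq\mathbb R^{3D}$, which is the projection of a homogeneous linear system of size $O(D\log D)$, such that*

*(a) $\chi_D(a,j)\in\mathcal F_D$ for all $0\le a,j<D$;*

*(b) every $(\mu,w,q)\in\mathcal F_D$ satisfies*
$$\sum_a(r-a)^+\mu_a+\sum_{j\ge m}(q^j-rw^j)\ge0\qquad\forall\,0\le r,m<D.\tag{11}$$

*Proof.* We first construct the system and then derive (11) from it.

*Step 1: summaries.* A *summary of side $\alpha$* is a vector $f=(\mu,w,q)\in\mathbb R^{3\alpha}$ satisfying
$$\mu,w\ge0,\qquad0\le q^j\le(\alpha-1)w^j,\qquad\sum_a\mu_a=\sum_jw^j,\qquad\sum_aa\mu_a=\sum_jq^j.\tag{12}$$
Every $\chi_\alpha(a,j)$ is a summary.

For $\varepsilon\in\{0,1\}^2$, the linear map $T_\varepsilon$ places a summary in a quadrant of a square of side $2\alpha$. Its image $(\mu',w',q')$ is given by
$$\mu'_{a+\varepsilon_1\alpha}=\mu_a,\qquad w'^{\,j+\varepsilon_2\alpha}=w^j,\qquad q'^{\,j+\varepsilon_2\alpha}=q^j+\varepsilon_1\alpha w^j,$$
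with all other entries zero. Thus $T_\varepsilon\chi_\alpha(a,j)=\chi_{2\alpha}(a+\varepsilon_1\alpha,j+\varepsilon_2\alpha)$.

*Step 2: the system.* For $\alpha\in\{1,2,4,\dots,D\}$ and $B\in\mathbb Z^2$, the *block* $B$ of side $\alpha$ is the set of cells $\alpha B+\{0,\dots,\alpha-1\}^2$. The children of a block $B$ of side $2\alpha$ are the blocks $2B+\varepsilon$ of side $\alpha$.

Two blocks of the same side are *equivalent* if their indices differ by an integer multiple of $(4,4)$. Corresponding children of equivalent blocks are equivalent, so each class $\kappa$ of side $2\alpha$ has well-defined child classes $\kappa_\varepsilon$.

We keep only the classes containing a block of the grid $\{0,\dots,D-1\}^2$. A class is determined by $B_1-B_2$ and $B_1\bmod4$, so fewer than $8D/\alpha$ classes of side $\alpha$ are kept. Exactly one has side $D$, and we call it the root.

The variables are a summary $f_\kappa$ for each class, of the same side as the class, and four summaries $f_{\kappa,\varepsilon}$ of half that side for each class of side at least 2. In addition to (12), we impose
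$$f_\kappa=\sum_\varepsilon T_\varepsilon f_{\kappa,\varepsilon}\quad(\kappa\text{ of side}\ge2),\qquad f_\lambda=\sum_{(\kappa,\varepsilon):\,\kappa_\varepsilon=\lambda}f_{\kappa,\varepsilon}\quad(\lambda\text{ of side}<D).\tag{13}$$

Let $\mathcal F_D$ be the projection on the summary of the root. Each side contributes $O(D)$ variables and constraints, and each variable occurs in $O(1)$ constraints. The size is therefore $O(D\log D)$.

To prove (a), follow the chain of blocks containing the cell $(a,j)$. For each side $\alpha$, assign $\chi_\alpha(a\bmod\alpha,\,j\bmod\alpha)$ to the class in the chain. If $\alpha<D$, assign it also to the pair $(\kappa,\varepsilon)$ through which the chain enters that class. Set all other summaries to zero. Then (12) and (13) hold.

*Step 3: evaluating functions on summaries.* Call a function on $\{0,\dots,\alpha-1\}^2$ *simple* if it has the form $\Phi(a,j)=\varphi(a)+\psi(j)+a\,\theta(j)$. For a summary $f$, put
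$$\langle\Phi,f\rangle=\sum_a\varphi(a)\mu_a+\sum_j\big(\psi(j)w^j+\theta(j)q^j\big).$$

This value does not depend on the representation of $\Phi$. Indeed, if $\Phi=0$ and $\alpha\ge2$, then $\psi$ and $\theta$ are constant and $\varphi(a)=-\psi-a\theta$, so the value vanishes by the two equations in (12). For $\alpha=1$ it vanishes because $q=0$ and $\mu=w$.

If $\Phi$ is simple of side $2\alpha$, its restriction $\Phi|_\varepsilon(a,j)=\Phi(a+\varepsilon_1\alpha,j+\varepsilon_2\alpha)$ is simple of side $\alpha$, and
$$\langle\Phi,T_\varepsilon f\rangle=\langle\Phi|_\varepsilon,f\rangle.\tag{14}$$

Write $\Phi\sqsupseteq\Psi$ if $\langle\Phi-\Psi,f\rangle\ge0$ for every summary $f$. By the inequalities in (12), a pointwise nonnegative function $\Phi$ satisfies $\Phi\sqsupseteq0$ in each of two cases:

(i) $\Phi$ depends only on $a$;

(ii) $\Phi$ is affine in $a$ for each fixed $j$.

*Step 4: near and far blocks.* Fix $r$ and $m$, and define on $\mathbb Z^2$
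$$G(a,j)=(r-a)^++(a-r)\,\mathbf 1[j\ge m]=\begin{cases}(a-r)^+&\text{if }j\ge m,\\(r-a)^+&\text{if }j<m.\end{cases}$$
Let $G_B$ be its restriction to a block $B$, in local coordinates. This function is simple. The left-hand side of (11) is $\langle G_B,f_{\rm root}\rangle$, where $B$ is the whole grid.

For each side $\alpha$, call *central* the block $B^0$ that contains the cell $(r,m)$. The *offset* of $B$ is $(\gamma,\eta)=B-B^0$. We say that $B$ is *in the band* if $|\gamma-\eta|\le1$. A block in the band is *near* if $|\gamma|\le1$, and *far* otherwise. These definitions apply also to blocks outside the grid. Three facts hold.

(F1) *If $B$ is not central, then $G_B\sqsupseteq0$.* If $\eta\ne0$, the condition $j\ge m$ is constant on $B$, and (i) applies. If $\gamma\ne0$, the sign of $a-r$ is constant on $B$, and (ii) applies.

(F2) *If $B$ is far, then $G_B\sqsupseteq(|\gamma|-1)\alpha$.* Here $\gamma$ and $\eta$ are nonzero and have the same sign. Thus $G=|a-r|\ge(|\gamma|-1)\alpha$ on $B$, and (i) applies.

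(F3) *If $B$ is near, then $2\alpha\sqsupseteq G_B$.* If $B$ is not central, then $|a-r|<2\alpha$ on $B$, so $2\alpha-G_B$ is nonnegative. It is of type (i) or (ii), as in (F1). If $B$ is central, then $|a-r|<\alpha$ on $B$, and
$$2\alpha-G=\big[\alpha-(r-a)^+\big]+\big[\alpha-(a-r)\mathbf 1[j\ge m]\big]$$
is a sum of nonnegative functions of types (i) and (ii).

*Step 5: a potential for each class.* Equivalent blocks have the same value of $\gamma-\eta$, and a class contains at most one near block. For a class $\kappa$ of side $\alpha$, define
$$\Phi_\kappa=\begin{cases}0&\text{if }\kappa\text{ is outside the band},\\G_B&\text{if }\kappa\text{ contains a near block }B,\\\alpha&\text{if }\kappa\text{ is in the band and }\gamma\equiv2\pmod4.\end{cases}$$
These cases are exhaustive. By (F3), every class $\lambda$ of side $\alpha$ satisfies
$$2\alpha\sqsupseteq\Phi_\lambda.\tag{15}$$

We claim that, for every class $\kappa$ of side $2\alpha$ and every $\varepsilon$,
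$$\Phi_\kappa|_\varepsilon\sqsupseteq\Phi_{\kappa_\varepsilon}.\tag{16}$$

Suppose first that $\kappa$ is outside the band. If a block has offset $(\gamma,\eta)$, each coordinate of the offset $(\gamma',\eta')$ of a child differs by at most 1 from that of $(2\gamma,2\eta)$. Hence $|\gamma'-\eta'|\ge2|\gamma-\eta|-2\ge2$, and both sides of (16) are zero.

If $\kappa$ is in the band and contains no near block, then $\Phi_\kappa=2\alpha$, and (16) is (15).

Finally, suppose that $\kappa$ contains a near block $B$. Then $\Phi_\kappa|_\varepsilon=G_{B'}$, where $B'=2B+\varepsilon$ belongs to $\kappa_\varepsilon$. Let $(\gamma',\eta')$ be its offset.

- If $B'$ is near, the two sides of (16) are equal.
- If $B'$ is outside the band, the right-hand side is zero, and (F1) applies.
- If $B'$ is far and $|\gamma'|=2$, the right-hand side is $\alpha$, and (F2) applies.
- If $B'$ is far and $|\gamma'|\ge3$, then (F2) and (15) give $G_{B'}\sqsupseteq2\alpha\sqsupseteq\Phi_{\kappa_\varepsilon}$.

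This proves (16).

*Step 6: conclusion.* Take a solution of (12)–(13), and let $W_\alpha$ be the sum of $\langle\Phi_\kappa,f_\kappa\rangle$ over the classes of side $\alpha$. By (13), (14) and (16),
$$W_{2\alpha}=\sum_{\kappa,\varepsilon}\langle\Phi_\kappa|_\varepsilon,f_{\kappa,\varepsilon}\rangle\ge\sum_{\kappa,\varepsilon}\langle\Phi_{\kappa_\varepsilon},f_{\kappa,\varepsilon}\rangle=W_\alpha,$$
where $\kappa$ ranges over the classes of side $2\alpha$. The potentials of side 1 are nonnegative constants, so $W_1\ge0$. The whole grid is the central block of side $D$, so $W_D$ is the left-hand side of (11). This proves (b). $\square$

### 4.3 The formulation

For product $i$, let $D_i$ be the smallest power of two greater than $n=|K_i|$. Given $(w,\xi,s)\in\mathcal S(c)$, put $s_0=0$ and $s_{n+1}=t_p$, and define
$$\mu(w,s)_a=s_{n-a+1}-s_{n-a},\qquad a=0,\dots,n.$$

We introduce a variable $q_i^m$ for each $m\in M_i$. When $i$ is in stock at price $b_i^m$, its intended value is the number of customers in $K_i^m$ who do not buy $i$. The vectors $\mu$, $w_i$ and $q_i$ are completed with zeros to the index set $\{0,\dots,D_i-1\}$. Writing $\mathcal S_i$ for the set $\mathcal S$ of product $i$, the compact model is:

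$$\text{(CCM)}\qquad\max\ \sum_{i\in I}z_i\qquad\text{s.t. (1) and, for all } i\in I,\ \text{(4) and}$$
$$(u_i,\hat x_i,\hat s_i)\in\mathcal S_i(c_i),\qquad(w_i,\bar x_i,\bar s_i)\in\mathcal S_i(c_i-1),\tag{17a}$$
$$(\mu(w_i,\bar s_i),w_i,q_i)\in\mathcal F_{D_i},\tag{17b}$$
$$z_i\le\sum_{m\in M_i}b_i^m\big(c_iu_i^m+|K_i^m|w_i^m-q_i^m\big),\tag{17c}$$
$$v_i,u_i\in\{0,1\}^{M_i}.\tag{17d}$$

Constraints (17a) enforce affordability and capacity. Constraints (17b) prevent the model from moving its lost sales to cheaper prices than is actually possible. Constraint (17c) accounts for the revenue, and it is the only place where the values of the prices occur.

**Theorem 4.3.** *For every instance of the CRPP with envy, (CCM) is a valid formulation of size $O(N\log|K|)$, and the projection of its linear relaxation on $(v,u,x,z)$ is the single-product closure $Q$.*

*Proof.* Store the partial sums of $w_i$, of $u_i$, and of $x^k$ along each ranking in auxiliary variables, each defined from the previous one. Then (1), (4) and (17c) have size $O(N)$. Constraints (17a) and (17b) have size $O(|K_i|\log(2|K_i|))$ for product $i$. Summing over the products gives the size bound.

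Different products share only $x$ and its partial sums. It therefore suffices to show that (1), (4) and (17a)–(17c), for one product $i$, project onto $Q_i$.

First, every generator of $Q_i$ can be lifted. If $i$ is withdrawn, set all its auxiliary variables to zero. If it is sold out, take $\hat s_i$ from Proposition 4.1(a), and set $w_i,\bar x_i,\bar s_i,q_i$ to zero. If it is in stock at price $b^m$ with buyers $S$, let $a=|K^m\setminus S|$. Take $\bar s_i$ from Proposition 4.1(a), and set $q_i=ae_m$ and $\hat x_i=\hat s_i=0$. The vector in (17b) is then $\chi_{D_i}(a,m)$, which belongs to $\mathcal F_{D_i}$. In all three cases, the right-hand side of (17c) is the revenue. By convexity, the projection contains $Q_i$.

Conversely, take a solution of the system. Write $w=w_i$, $s=\bar s_i$, $q=q_i$ and $\mu=\mu(w,s)$. For $0\le a\le n$ we have $\sum_{a'\ge a}\mu_{a'}=s_{n-a+1}$. Hence, for $0\le r\le n$,
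$$\sum_a(r-a)^+\mu_a=rt_p-\sum_a\min\{a,r\}\mu_a=rt_p-\sum_{k=n-r+1}^ns_k.$$
Since $\sum_{j\ge m}w^j=t_p-t_{m-1}$, inequality (11) becomes
$$\sum_{j\ge m}q^j\ge\sum_{k=n-r+1}^n(s_k-t_{m-1}).$$
The vector $s$ is sorted, so choosing $r=|\{k:s_k>t_{m-1}\}|$ gives $\sum_{j\ge m}q^j\ge\sum_k(s_k-t_{m-1})^+$. Multiplying by $\Delta^m$ and summing over $m\in M_i$, we get
$$\sum_mb^mq^m\ge\sum_m\Delta^m\sum_k(s_k-t_{m-1})^+.$$

By Proposition 4.1(b) and (17c), the pair $(w_i,\bar x_i)$ has a $(c_i-1)$-plan of revenue at least
$$\sum_mb^m\big(|K^m|w^m-q^m\big)\ge z_i-c_i\sum_mb^mu_i^m.$$
Proposition 4.1(b) also gives a $c_i$-plan for $(u_i,\hat x_i)$. By Proposition 3.2, the point projects into $Q_i$.

Validity follows from Proposition 3.5. $\square$

**Remark 4.4.** Theorems 3.4 and 4.3 cover two related problems. Unlimited supply is the case $c_i=|K_i|+1$. The envy-free CRPP is obtained by increasing each capacity by one and fixing $u=0$. This selects the face of $Q_i$ generated by the withdrawn and in-stock states, so the relaxation is again the corresponding closure.

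**Remark 4.5.** The constants in Theorem 4.3 are large. Replacing the networks of [2] with the practical ones of Batcher [4] gives size $O(N\log^2|K|)$, but the folded grid also has a substantial constant. At the instance sizes of [8], we do not expect (CCM) to be smaller than (3ICM). There, (SCM) with Proposition 3.6 is the natural way to obtain the same bound.

## 5 Lower bounds on the size of strong formulations

In this section, a *linear formulation* in a given set of variables is a linear system, with any number of additional variables, whose projection on the given variables contains every feasible solution of the instance. We count only its inequalities.

Both bounds use *star instances*. Product 0 is acceptable to every customer. Each customer also has a private product, with one copy, which he prefers to product 0 and which nobody else accepts. Thus $N=2|K|$.

For every $m$ and every $S\subseteq K_0^m$ with $|S|\le c_0$, some feasible solution sells product 0 at price $b_0^m$ to exactly the customers in $S$. It suffices to withdraw the private products of $S$ and sell the remaining ones.

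### 5.1 Optimality of the compact formulation

The next proof uses the face-counting argument of Goemans [10].

**Proposition 5.1.** *For every $c\ge1$, there is an instance with $|K|=2c$ and $N=4c$ with the following property. Every linear formulation in $(v,x)$ whose projection is contained in that of the relaxation of (3ICM\*) has at least $\log_2(c!)=\Omega(N\log|K|)$ inequalities.*

*Proof.* Take the star instance with $\sigma_0(k)=k$ for $k=1,\dots,2c$, and $c_0=c$. Add to the formulation the equations $v_0^m=1/c$ for $m\le c$ and $v_0^m=0$ for $m>c$. The projection on $x_0$ is then the Minkowski sum
$$R=\frac1c\sum_{m=1}^c\operatorname{conv}\{\mathbf 1_S:S\subseteq\{m,\dots,2c\},\ |S|\le c\}.$$
Indeed, it contains $R$ by convexity, and it is contained in $R$ by (2).

Order the customers by listing $1,\dots,c$ first and the other $c$ in any order. Consider a linear objective whose coefficients are positive and strictly decreasing along this order. Its unique maximizer on the $m$-th summand selects the customers $m,\dots,c$ and the first $m-1$ customers of the second group. In the resulting vertex of $R$, the $j$-th customer of the second group has coordinate $(c-j)/c$. Hence $R$ has at least $c!$ vertices.

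Distinct vertices of a projection have distinct faces as preimages. A system with $F$ inequalities has at most $2^F$ nonempty faces, so $2^F\ge c!$. $\square$

### 5.2 Formulations with individual payments

Formulation (CCM) has one revenue variable per product, whereas (2ICM) has one per customer and product. We now show that this difference is essential, using the rectangle covering method of Yannakakis [17].

**Proposition 5.2.** *For every $n\ge2$, there is an instance with $|K|=2n-1$ and $N=4n-2$, in which supply is not restrictive, with the following property. Every linear formulation in $v$, $x$ and the payments $z_i^k$ whose projection satisfies (3) has at least $n(n-1)=\Omega(N^2)$ inequalities.*

*Proof.* Take the star instance with $c_0=2n$ in which a set $T$ of $n$ customers has reservation price $n$ for product 0, and the other customers have reservation prices $1,\dots,n-1$. Thus $b_0^m=m$.

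Form a matrix with a row $(k,r)$ for each inequality (3) with $i=0$, $k\in T$ and $1\le r<n$. It has a column $(m,S)$ for each $1\le m\le n$ and $S\subseteq T$, representing a feasible solution that sells product 0 to $S$ at price $m$. The entry is the slack of the inequality at that solution:
$$(r-m)^+\ \text{ if }k\in S,\qquad(m-r)^+\ \text{ if }k\notin S.$$

Suppose the formulation has $F$ inequalities, and fix a lift of each column. By Farkas' lemma, the slack of each row is a nonnegative constant plus a nonnegative combination of the $F$ slacks of the formulation. The constant is zero, because every row has a zero entry. Hence the positive entries are covered by $F$ rectangles, that is, submatrices all of whose entries are positive.

Call an entry *special* if $m=r+1$ and $k\notin S$. There are $n(n-1)2^{n-1}$ special entries, all equal to 1.

Consider a rectangle. Let $J$ be the set of customers appearing in its rows, and let $r_k$ be the largest $r$ such that $(k,r)$ is one of its rows. If it contains a special entry in row $(k,r)$, then $r=r_k$. Otherwise, the same column would have entry $(r+1-r_k)^+=0$ in row $(k,r_k)$.

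Moreover, in every column $(m,S)$ of the rectangle, a customer $k'\in J$ belongs to $S$ exactly when $r_{k'}>m$. So the rectangle has at most $2^{n-|J|}$ columns with a given value of $m$. It therefore contains at most $|J|\,2^{n-|J|}\le2^{n-1}$ special entries, and $F\ge n(n-1)$. $\square$

Since the relaxation of (3ICM) implies (3), the bound applies to every linear formulation that is at least as strong as (3ICM) in the variables of (2ICM).

## 6 Conclusions

We have determined the strongest relaxation of the CRPP with envy that can be derived one product at a time. It has a complete two-index description with near-linear separation, and a compact formulation of size $O(N\log|K|)$. In the worst case, this order is optimal even for the weaker requirement of matching the strengthened three-index relaxation. Aggregating the revenue by product is what makes it possible, since the same strength in the individual payments can require quadratically many inequalities.

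A first direction for further work is computational. Formulation (SCM) could be tested on the instances of [8], both within branch-and-cut and together with the decomposition allowed by Proposition 3.5.

A second direction is the study of inequalities that combine the conditions of two or more products. By Theorem 3.4, any valid inequality that further improves the bound must be of this kind.

Finally, it would be interesting to know whether near-linear size is attainable when customers carry different weights. The folded grid relies on the possible numbers of buyers being equally spaced, and this property is lost in that setting.
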